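\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Norm}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{How Close Is a Persistence Diagram to a Poisson Process?\\
Local Inference from One Noisy Image per Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sample tests for persistence diagrams usually resample whole diagrams, because the points of one diagram are dependent. We determine how much this dependence matters for noisy images. The data are values on a grid-like graph, generated by a finite-range random texture and independent noise with a Lipschitz density bounded above and below. No stationarity or percolation condition is assumed. We consider the degree-zero bars in a bounded range of levels, grouping those that share a death value. Top-degree bars of images are covered by duality. In a small region of the birth--death plane, the diagram is close in total variation to a Poisson process. The whole diagram is close in total variation to its histogram filled with independent points. Both bounds are uniform in the size of the image. As the image grows, the law of the diagram and the Poisson law with the same mean measure are mutually contiguous, and their likelihood ratio is approximated by a ratio of two Gaussian densities evaluated at the histogram. Two such populations can therefore be told apart with vanishing error from one diagram exactly when the Hellinger distance between their mean measures diverges. Moreover, randomly relabeling the points of two diagrams, with at most one point per death value, asymptotically controls the family-wise error of any scan over shrinking windows. One large image per population suffices, and no pilot is needed.
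\end{abstract}

\section{Introduction}

A persistence diagram summarizes an image by the levels at which its topological features are born and die. Procedures that compare populations of diagrams usually take the whole diagram as the sampling unit \citep{RT,ML,HKK}. \citet{Bagchi} use this approach to give simultaneous intervals for local contrasts of the mean measure \citep{DC}. Their guarantee improves with the number of diagrams, but not with their size. They note two difficulties. Treating the points of a diagram as independent can give badly wrong $p$-values, and populations with equal mean measures can differ in law.

Both difficulties concern the law of a diagram as a point process. For large samples there are laws of large numbers, central limit theorems, large deviation principles and bootstrap methods for counts in fixed regions \citep{HST,BCHS,KHMT,RKP}. Poisson limits are known for extreme lifetimes and for sparse complexes, where the expected number of relevant points stays bounded \citep{CH,Owada}. For a diagram with many points, Gibbs and Poisson laws have been adopted as working models \citep{AAP,MNO}. We know of no result that derives such a description, in total variation, from a model for the data.

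\paragraph{This paper.}
We derive one for degree-zero diagrams of noisy images in a bounded range of levels, under Assumptions~\ref{ass:graph} and~\ref{ass:noise}. Bars with a common death value are treated as one point.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{The law of a diagram} (Theorems~\ref{thm:tv} and~\ref{thm:lr}): the dependence among the points is carried by a histogram, up to a total variation error that depends on the mesh and not on the size of the image. A large diagram is a Poisson process reweighted by a ratio of Gaussian densities, up to a similar error.
\item \emph{The mean measure decides what can be distinguished} (Corollary~\ref{cor:dich}): with a fixed number of large images, two populations can be separated with vanishing error exactly when two Poisson processes with their mean measures can.
\item \emph{Local inference without replicates} (Theorem~\ref{thm:scan}): point-level calibration is asymptotically valid simultaneously over any finite family of shrinking windows, although it can fail for one fixed window.
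\end{enumerate}

Several ideas in the proofs come from elsewhere. Comparing a point process with its Palm versions is the standard route to Poisson approximation \citep{BB}. The usual total variation bound charges for every pair of dependent points in the region, and here their number grows with the image. We make the comparison in Hellinger distance and apply a Poincar\'e inequality, as \citet{KHJ} do for a single count. Local changes are hidden among independent points, as in the privacy blanket of \citet{BBGN}. Low pixels play the role of the ghost field in percolation \citep{AB}. The closest analogues of Theorem~\ref{thm:lr} concern shuffled independent observations, in the broken sample problem \citep{BH,JWX} and for permutation mixtures \citep{HN}.

\section{Merge events}

\paragraph{Diagrams as point processes.}
Let $G$ be a graph with $n$ vertices, carrying values $X_v$. At level $t$, consider the subgraph induced by $\{v:X_v\le t\}$. When components merge, the one with the lowest minimum survives. Each of the others yields a bar $(b,d)$, where $b$ is its minimum and $d$ is the level of the merge. We fix a bounded range of levels, rescale it to $(0,1)$, and keep the bars with $0<b<d<1$.

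One vertex can merge several components. Let $\kappa+1$ be the largest number of pairwise nonadjacent neighbors of a vertex. When the values in $(0,1)$ are distinct, at most $\kappa$ bars share a death value. They form a \emph{merge event}, which is a point of
\[
 E=\bigsqcup_{j=1}^{\kappa}\{(b_1,\dots,b_j,d):0<b_1<\dots<b_j<d<1\}.
\]
Let $\xi$ be the counting measure of the merge events. It contains the same information as the bars we have kept. For a time series, $G$ is a path, $\kappa=1$, and merge events are simply bars.

Write $P$ for the law of $\xi$, $\mu=\E\xi$ for its mean measure, and $Q$ for the law of the Poisson process on $E$ with mean measure $\mu$. Lebesgue measure on $E$ is denoted by $|\cdot|$.

\paragraph{Sampling model.}
Fix an integer $A\ge2$, and let $B(v,r)$ be the ball of radius $r$ in the graph distance. A fixed set of vertices, possibly empty, is designated as \emph{padding}.

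\begin{assumption}[Grid-like graph]\label{ass:graph}
Every ball of radius $r\ge1$ has at most $Ar^A$ vertices, and $\kappa\ge1$. At least $n/A$ vertices have $\kappa+1$ pairwise nonadjacent neighbors and no padding within distance two.
\end{assumption}

\begin{assumption}[Texture and noise]\label{ass:noise}
There are independent latent variables $\omega=(\omega_v)$, given which the $X_v$ are independent. The conditional law of $X_v$ depends only on the latent variables in $B(v,A)$. Padding vertices have $X_v\le0$. At every other vertex, the conditional probabilities of $X_v\le0$ and of $X_v\ge1$ are at least $1/A$, and the conditional law has an $A$-Lipschitz density $p_v$ on $(0,1)$ with $1/A\le p_v\le A$.
\end{assumption}

Pixel grids of fixed dimension with sides at least five satisfy Assumption~\ref{ass:graph}, under either standard adjacency. Assumption~\ref{ass:noise} holds for the sum of an arbitrary bounded signal, a bounded texture computed locally from independent variables, and white Gaussian noise of fixed variance. Both assumptions are preserved by disjoint unions of independent models with the same $\kappa$. Thus $\xi$ may also be the pooled diagram of any number of images, with $n$ the total number of pixels.

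The top-degree bars of an image are the reflections of degree-zero bars of the negated image, taken with the other adjacency and one layer of padding \citep{Bleile}. The results therefore also apply to loops in planar images and cavities in volumes, one degree at a time and with birth and death exchanged.

\paragraph{Histograms.}
For $1/\eta$ an integer, divide $(0,1)$ into \emph{bins} of length $\eta$. A \emph{cell} is a nonempty intersection of $E$ with a product of bins. Let $N_i$ be the number of merge events in cell $i$, and let $\mu_i$ be its mean. The standardized histogram and its covariance matrix are
\[
 Y=\bigl((N_i-\mu_i)/\sqrt{\mu_i}\bigr)_i,\qquad \Sigma=\Cov_P(Y).
\]
Under $Q$ the covariance of $Y$ is the identity. Write
\[
 \ell_\Sigma(y)=(\det\Sigma)^{-1/2}\exp\bigl\{\tfrac12y^\top(I-\Sigma^{-1})y\bigr\}
\]
for the density of $\Norm(0,\Sigma)$ with respect to $\Norm(0,I)$.

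\section{Inference from one diagram per group}\label{sec:method}

Consider two independent images with $n$ and $n'$ vertices. Primes refer to the second image. The graphs, signals and noise laws may differ.

\paragraph{Retained bars.}
Retain at most one bar from each merge event, using a fixed rule applied independently to each event. Let $\nu$ and $\nu'$ be the mean measures of the retained bars. One rule keeps the longest bar. Another keeps each bar with probability $1/\max(\kappa,\kappa')$, the choices within an event being mutually exclusive. The second rule multiplies both usual mean measures by the same constant. For time series, neither rule discards anything.

A \emph{window} is an open subset of $\{0<b<d<1\}$. Its \emph{height} is the length of the smallest interval containing its death values. It is \emph{null} if the measures $\nu/n$ and $\nu'/n'$ agree on it.

\paragraph{A relabeling scan.}
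Pool the retained bars and remove their group labels. Choose finitely many windows $W_j$ and statistics $S_j$, in any measurable way, from this pooled diagram. We require only that $S_j$ use no labels other than those of the bars in $W_j$. Standardized landmark contrasts at several centers and radii are an example.

Now assign each pooled bar to the first group independently with probability $n/(n+n')$, and recompute the statistics as $S_j^*$. Writing $\Prob^*$ for probability over these assignments, put
\begin{equation}\label{eq:scan}
 \widehat c=\min\Bigl\{c:\Prob^*\bigl(\max_jS_j^*>c\bigr)\le\alpha\Bigr\},\qquad
 \widehat R=\{j:S_j>\widehat c\},
\end{equation}
where $0<\alpha<1$. The attained level is $\widehat\alpha=\Prob^*(\max_jS_j^*>\widehat c)$.

\section{Theory}

Throughout, $C$, $c$ and $\gamma$ denote positive constants that depend only on $A$. Limits are taken along arbitrary sequences of models satisfying both assumptions with the same $A$.

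\begin{theorem}[Approximation uniform in the image size]\label{thm:tv}
Under Assumptions~\ref{ass:graph} and~\ref{ass:noise}, the following hold for every $n$.
\begin{enumerate}[label=(\alph*),nosep]
\item For a Borel set $W\subseteq E$, let $P^W$ be the law obtained by replacing the part of $\xi$ in $W$ by an independent Poisson process with mean measure $\mu|_W$. Then $\TV(P,P^W)\le C|W|^\gamma$.
\item Let $P^\eta$ be the law obtained by redrawing every point of $\xi$, independently, from $\mu$ conditioned on its cell. Then $\TV(P,P^\eta)\le C\eta^\gamma$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:tv}. The expected number of points in $W$ is of order $n|W|$, so both parts replace arbitrarily many points. Part (a) implies that any procedure confined to a small region behaves nearly as it would for Poisson data.

The full diagram need not approach a Poisson process. If $G$ is a disjoint union of three-vertex paths with independent, identically distributed values, the number of bars is binomial with a fixed success probability. The next result identifies the discrepancy that remains.

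\begin{theorem}[Likelihood ratio]\label{thm:lr}
Under Assumptions~\ref{ass:graph} and~\ref{ass:noise}, the density $L=dP/dQ$ exists and $\Sigma$ is invertible. For every fixed mesh $\eta$,
\[
 \limsup_{n\to\infty}\ \E_Q\min\bigl\{1,\,|L-\ell_\Sigma(Y)|\bigr\}\le C\eta^\gamma .
\]
Moreover, $P$ and $Q$ are mutually contiguous as $n\to\infty$: for any events $H_n$, $P(H_n)\to0$ if and only if $Q(H_n)\to0$.
\end{theorem}

\begin{corollary}[Distinguishing two populations]\label{cor:dich}
Consider two sequences of models satisfying both assumptions, with the same $\kappa$ and with $n,n'\to\infty$. Then
\[
 \TV(P,P')\to1\quad\Longleftrightarrow\quad\int_E\bigl(\sqrt{d\mu}-\sqrt{d\mu'}\bigr)^2\to\infty .
\]
If $\mu=\mu'$, then $P$ and $P'$ are mutually contiguous.
\end{corollary}

The proofs are given in Appendix~\ref{app:lr}. Hellinger affinities multiply over independent samples, so the same criterion applies to any fixed number of diagrams. In this model, a difference in law that leaves $\mu$ unchanged cannot be detected consistently at a fixed budget, however large the images are.

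Contiguity transfers consistency from the Poisson model, but it does not transfer a fixed error level. For scans over shrinking windows, the level transfers as well.

\begin{theorem}[Simultaneous local inference]\label{thm:scan}
Let two independent images satisfy Assumptions~\ref{ass:graph} and~\ref{ass:noise}. Suppose that $n\to\infty$, $1/A\le n/n'\le A$, and $a_n\to0$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $H_n$ be a finite union of events. Suppose each is determined by the merge events and retained bars of the two images whose deaths lie in some nonrandom interval of length $a_n$. Then
\[
 (P\otimes P')(H_n)-(Q\otimes Q')(H_n)\to0 .
\]
\item If all windows have height at most $a_n$, the scan \eqref{eq:scan} satisfies
\[
 \limsup_{n\to\infty}\ \Prob\{W_j\text{ is null for some }j\in\widehat R\}\le\alpha .
\]
If $\nu/n=\nu'/n'$ everywhere and $\widehat\alpha\to\alpha$ in probability, this probability tends to $\alpha$.
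\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:scan}. There is no condition on the number of windows, their overlap, the number of points in them, or the rate at which $a_n$ tends to zero. For an example of part (a), take exact Poisson intervals for $\nu(W_j)$ and $\nu'(W_j)$ over prespecified windows, with a Bonferroni adjustment. Their simultaneous coverage is asymptotically at least nominal.

\section{Discussion}

In the model studied here, the dependence within a diagram changes the covariance of its histogram and asymptotically little else. This gives a basis for Poisson working models in local inference, and it shows why they can miscalibrate a global statistic. It also supports the mean measure of merge events as the target when few large images are available.

Assumption~\ref{ass:noise} excludes a random effect shared by a whole large image. With such an effect the results apply conditionally, and inference about its population requires replicates. The null hypothesis in Theorem~\ref{thm:scan}(b) is equality of measures on a window, which is stronger than the vanishing of one weighted contrast. Our constants are not numerically useful, and we have not assessed calibration by simulation. Intermediate degrees, point clouds, and noise that is smoothed before filtering remain open.

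\section*{AI Use Statement}
The arguments and text of this paper were produced by Claude (Anthropic).

\appendix
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{Proofs of the main results}

For finite measures, write $h^2(\alpha_1,\alpha_2)=\int(\sqrt{d\alpha_1}-\sqrt{d\alpha_2})^2$. The function $h$ is a metric. Its square is homogeneous of degree one, is subadditive under sums and mixtures of pairs of measures, and does not increase under a common measurable map. Constants may change between displays.

\subsection{Locality of merge events}

Call a value \emph{low} if it is at most $0$ and \emph{high} if it is at least $1$. The \emph{order type} of a collection of values records which are low, which are high, and the order of the others. The values in $(0,1)$ are almost surely distinct, and we assume this below.

Let $X_w\in(0,1)$. The \emph{basins} of $w$ are the components of $\{X<X_w\}$ that contain a neighbor of $w$. A basin is \emph{deep} if it contains a low vertex, and \emph{shallow} otherwise. If there is a deep basin, every shallow basin dies at $w$. Otherwise all basins die except the one with the lowest minimum. If some shallow basin dies, let $T_w$ consist of $w$ and the minimizers of the dying shallow basins. The sorted values on $T_w$ form a merge event $z_w$, with \emph{support} $T_w$ and \emph{death vertex} $w$. In all other cases, including $X_w\notin(0,1)$, put $T_w=\emptyset$. Then
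\[
 \xi=\sum_{w:T_w\ne\emptyset}\delta_{z_w}.
\]
The supports are pairwise disjoint. Indeed, a vertex starts at most one bar, and a death vertex has a lower neighbor whereas a birth vertex has none.

Let $R_w$ be the least integer $r\ge1$ with the following property: every component of $\{X<X_w\}\cap B(w,r)$ that contains a neighbor of $w$ either contains a low vertex or has no vertex at distance $r$ from $w$. Put $R_w=1$ if $X_w\notin(0,1)$. A component with no vertex at distance $r$ is a whole basin, and its neighbors lie in the ball. Hence the order type on $B(w,r)$ determines whether $R_w=r$, and on that event it determines $T_w$.

\begin{lemma}[Exponential localization]\label{lem:tail}
We have $\Prob(R_w\ge r\mid\omega)\le Ce^{-cr}$. The bound also holds when the values of at most $\kappa+1$ vertices are fixed arbitrarily.
\end{lemma}

\begin{proof}
If $R_w>r\ge1$, one of the at most $A$ components in the definition has at least $r$ vertices, none of them low. Condition also on $X_w\in(0,1)$ and on the set $\{X<X_w\}$. The unfixed vertices of this set are low independently, each with probability at least $1/A$. The probability is therefore at most $A(1-1/A)^{r-\kappa-1}$.
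\end{proof}

\begin{lemma}[Moving one merge event]\label{lem:move}
Suppose that $\widetilde X$ agrees with $X$ off $T_w\ne\emptyset$ and has the same order type on $B=B(w,R_w)$. Then $T_u(\widetilde X)=T_u(X)$ for every $u$.
\end{lemma}

\begin{proof}
Let $K$ consist of $w$ and its shallow basins. This set is the same for $X$ and $\widetilde X$, it contains $T_w$, and it lies in $B$ together with its neighbors. In both configurations, every neighbor of $K\setminus\{w\}$ outside $K$ is higher than $w$. For $u\in K$, the order type on $B$ therefore determines $T_u$. Let $u\notin K$ with $X_u\in(0,1)$. There are three cases.

Suppose $X_u$ is below both $X_w$ and $\widetilde X_w$. The basins of $u$ then avoid $K$ and are unchanged.

Suppose $X_u$ is above both. The sets $\{X<X_u\}$ and $\{\widetilde X<X_u\}$ coincide, and $T_w$ lies in one of their components. This component also contains a low vertex or the minimizer of the surviving basin of $w$. That vertex is lower than all of $T_w$ in both configurations. Hence no component changes its minimizer or its minimum.

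Otherwise assume, by symmetry, that $X_w<X_u<\widetilde X_w$. Then $u\notin B$, and the basins of $u$ for $\widetilde X$ avoid $K$. The set $\{X<X_u\}$ is obtained from $\{\widetilde X<X_u\}\setminus K$ by adding $K$. Any vertex of $B\setminus K$ lower than $u$ is lower than $w$ in both configurations. So $K$ attaches only at neighbors of $w$ in its deep basins. Each of these is joined to a low vertex by a path in $B\setminus K$ with values below $X_w$. Adding $K$ thus enlarges only components that were already deep. The shallow basins of $u$, and whether it has a deep one, are unchanged.
\end{proof}

\subsection{A reservoir of independent points}\label{app:res}

By Assumption~\ref{ass:graph}, we can fix at least $cn$ vertices, called \emph{sites}, whose balls of radius two are disjoint and free of padding, and each of which has $\kappa+1$ pairwise nonadjacent neighbors.

Define a \emph{reservoir law} for the values on the ball of a site, recording values outside $(0,1)$ only as low or high. With probability $1/2$, all values are high. Otherwise draw $(b_1,\dots,b_j,d)$ uniformly from $E$. Give the site the value $d$, give $j$ of the chosen neighbors the values $b_1,\dots,b_j$, make another of them low, and make the rest of the ball high.

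By Assumption~\ref{ass:noise}, the conditional law on the ball given $\omega$ is at least $c_0$ times the reservoir law, where $c_0>0$ depends only on $A$. We may therefore generate $X$ by declaring sites \emph{active} independently with probability $c_0$, using the reservoir law at active sites and a residual law at the others. This can be done for any fixed subset of the sites.

The vertices at distance two from an active site are high, so they isolate its ball. Consequently:
\begin{itemize}[nosep]
\item the values in the ball affect neither $T_u$ nor $R_u$ for $u$ outside it, and $R_u\le2$ for $u$ inside it;
\item $M$ active sites contribute to $\xi$ an independent process $\beta_M$, which consists of a $\mathrm{Bin}(M,1/2)$ number of independent uniform points of $E$.
\end{itemize}

\begin{lemma}[Hiding one point]\label{lem:hide}
Let $Z$ be independent of $\beta_M$, with density $q$ with respect to the uniform law on $E$. Then
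\[
 h^2\bigl(\mathrm{Law}(\beta_M+\delta_Z),\mathrm{Law}(\beta_M)\bigr)\le\frac{C\|q\|_2^2}{M+1}.
\]
\end{lemma}

\begin{proof}
For a configuration with $K\le M$ points, let $S$ be the sum of $q$ over them, and put $D=M-K+1$. Since $\binom M{K-1}/\binom MK=K/D$, the likelihood ratio is $S/D$. The first law also gives mass $2^{-M}$ to configurations with $M+1$ points. Using $|\sqrt x-1|\le|x-1|$ and conditioning on $K\sim\mathrm{Bin}(M,1/2)$ gives
\[
 h^2\le2^{-M}+\E\frac{K\|q\|_2^2+(2K-M-1)^2}{D^2}.
\]
Now use $\E D^{-4}\le C(M+1)^{-4}$, $\E(2K-M-1)^4\le C(M+1)^2$, the Cauchy--Schwarz inequality, and $\|q\|_2\ge1$.
\end{proof}

\subsection{The Palm estimate}

A \emph{local weight} is a family $\theta_w\in[0,1]$, with $\theta_w=0$ when $T_w=\emptyset$, such that $\theta_w\one\{R_w=r\}$ is a function of $X$ on $B(w,r)$ and $\omega$ on $B(w,r+A)$. Define the weighted reduced Campbell measure
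\[
 \Gamma_\theta(dz,d\zeta)=\sum_w\E\bigl[\theta_w\one\{z_w\in dz,\ \xi-\delta_{z_w}\in d\zeta\}\bigr].
\]
Let $\mu_\theta$ be its first marginal. We omit the subscript when $\theta_w=\one\{T_w\ne\emptyset\}$.

Write $X^{T,z}$ for $X$ with the values on an ordered tuple $T$ set to $z$. The Lebesgue density of $\mu_\theta$ is
\begin{equation}\label{eq:density}
 \rho_\theta(z)=\sum_w\sum_{r\ge1}\sum_T\E\Bigl[\prod_{v\in T}p_v(z_v)\cdot\bigl(\theta_w\one\{R_w=r,\,T_w=T\}\bigr)(X^{T,z})\Bigr].
\end{equation}
Here $T$ ranges over at most $Cr^C$ tuples of nonpadding vertices in $B(w,r)$ that end in $w$. By Lemma~\ref{lem:tail}, each $w$ contributes at most $C$. The active sites give a lower bound, so
\begin{equation}\label{eq:rho}
 cn\le\rho\le Cn\quad\text{almost everywhere on }E.
\end{equation}

The next estimate is the main step. Its two measures can have mass of order $n$, but the distance between them stays bounded.

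\begin{proposition}\label{prop:palm}
Every local weight satisfies $h^2(\Gamma_\theta,\mu_\theta\otimes P)\le C$. Suppose in addition that, for some $\epsilon,\tau>0$ and all $w$, we have $\theta_w\ge\epsilon$ on $\{T_w\ne\emptyset\}$ and $\E\theta_w^2\le\tau\epsilon$. Then $h^2(\Gamma_\theta,\mu_\theta\otimes P)\le C\tau^c$.
\end{proposition}

\begin{proof}
Fix $w$ and $r$.

\medskip\noindent\emph{1. Local resampling.}
Put $S=B(w,r+2A)$. Redraw the latent variables in $B(w,r+A)$, and then redraw the values in $S$ from their new conditional laws. Call the result $X'$. It has the law of $X$, agrees with $X$ off $S$, and is independent of the original values on $B(w,r)$ and latent variables on $B(w,r+A)$. Given the old and new latent variables, the values of $X$ and the values of $X'$ on $S$ are independent.

Under the measure $\theta_w\one\{R_w=r\}\Prob$, consider the laws of
\begin{equation}\label{eq:pair}
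 \bigl(z_w,\ \xi(X)-\delta_{z_w}\bigr)\qquad\text{and}\qquad\bigl(z_w,\ \xi(X')\bigr),
\end{equation}
where $\theta_w$, $R_w$ and $z_w$ refer to $X$. Summed over $w$ and $r$, the first gives $\Gamma_\theta$. By independence, the second gives $\mu_\theta\otimes P$.

\medskip\noindent\emph{2. The range of the change.}
Let $G_k$ be the event that
\[
 \max\{R_u(X),R_u(X')\}\le\tfrac14\max\{k,\dist(u,w)\}\qquad\text{for all }u.
\]
These events increase with $k$ and hold for all large $k$. Put $k_r=2r+4A+9$. Let $\Omega_k$ be the event that $T_w\ne\emptyset$, $R_w=r$, and $k$ is the first integer at least $k_r$ for which $G_k$ holds. Then
\begin{equation}\label{eq:omega}
 \Prob(\Omega_k)\le Ce^{-ck}.
\end{equation}
For $k=k_r$, this follows from Lemma~\ref{lem:tail} applied to $R_w$. For $k>k_r$, apply that lemma to $X$ and $X'$ and use polynomial growth in a union bound for the failure of $G_{k-1}$.

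Let $O$ be the joint order type of the values of $X$ and $X'$ on $B(w,3k)$. Two facts hold on $\Omega_k$.
\begin{enumerate}[label=(\roman*),nosep]
\item The merge events of $X$ and $X'$ with death vertex outside $B(w,k)$ coincide. The other merge events are supported in $B(w,5k/4)$.
\item Changing values in $B(w,5k/4)$ without changing $O$ preserves $\Omega_k$ and every $T_u(X)$ and $T_u(X')$.
\end{enumerate}
For (i), the ball $B(u,R_u)$ misses $S$ when $\dist(u,w)>k$, and it lies in $B(w,5k/4)$ otherwise. For (ii), consider the ball about $u$ of radius $\frac14\max\{k,\dist(u,w)\}$. Its order type decides the conditions at $u$ in both $G_k$ and $G_{k-1}$, and on $G_k$ it determines $T_u$. This ball lies in $B(w,3k)$ if $\dist(u,w)\le2k$, and it misses $B(w,5k/4)$ otherwise.

\medskip\noindent\emph{3. Changing one event at a time.}
List the at most $Ck^C$ subsets $T$ of $B(w,5k/4)$ with between $2$ and $\kappa+1$ elements. Start from $\xi(X)-\delta_{z_w}$ and pass through the list twice. In the first pass, delete the event of $X$ with support $T\ne T_w$, if there is one and its death vertex is in $B(w,k)$. In the second pass, insert the event of $X'$ with support $T$, if there is one and its death vertex is in $B(w,k)$. By (i), the process ends at $\xi(X')$ on $\Omega_k$.

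Let $\alpha_i$ be the joint law of $z_w$ and the configuration after $i$ steps, under $\theta_w\one_{\Omega_k}\Prob$. We bound $h^2(\alpha_{i-1},\alpha_i)$.

\medskip\noindent\emph{4. The cost of one step.}
Use the construction of Appendix~\ref{app:res} at the sites whose balls miss $B(w,3k)$, and let $M$ of them be active. Let $T$ be the set used at step $i$. Let $Z$ be the vector of values on $T$, taken from $X$ in the first pass and from $X'$ in the second. Off $S$, we regard $X_v$ and $X'_v$ as a single variable. Let $\mathcal G$ be generated by the latent variables, the set of active sites, $O$, and all values except $Z$ and those in the active balls.

Let $\Omega'\subseteq\Omega_k$ be the event that the step changes the configuration. On $\Omega'$, the two configurations have the form
\[
 \zeta+\beta_M\qquad\text{and}\qquad\zeta+\beta_M+\delta_Z,
\]
with $Z$ sorted and with $\beta_M$ the contribution of the active sites. By (ii) and the isolation of active balls, $\Omega'$ belongs to $\mathcal G$, and the supports of the events in $\zeta$ are $\mathcal G$-measurable on it. These supports are disjoint from $T$, because the events present during a pass all belong to $X$ or all belong to $X'$. The variables in $z_w$ are also distinct from those in $Z$: in the first pass the supports are disjoint, and in the second we use $T_w\subseteq S$. Hence $\zeta$ and $z_w$ are $\mathcal G$-measurable on $\Omega'$.

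Given $\mathcal G$, the vector $Z$ has its product density restricted to the region of $(0,1)^T$ that is compatible with $O$. Let $\upsilon$ be the volume of this region. The conditional density is at most $C/\upsilon$. The weight $\theta_w$ is conditionally a function of $Z$, and $\beta_M$ is conditionally independent of $Z$. After weighting and normalizing, $Z$ therefore has a density $q$ with
\[
 \|q\|_2^2\le\frac C\upsilon\,\frac{\E[\theta_w^2\mid\mathcal G]}{\E[\theta_w\mid\mathcal G]^2}.
\]
Both conditional measures have mass $\E[\theta_w\mid\mathcal G]$. Lemma~\ref{lem:hide} and subadditivity give
\begin{equation}\label{eq:step}
 h^2(\alpha_{i-1},\alpha_i)\le C\,\E\frac{\vartheta}{\upsilon(M+1)},\qquad
 \vartheta=\one_{\Omega'}\frac{\E[\theta_w^2\mid\mathcal G]}{\E[\theta_w\mid\mathcal G]},
\end{equation}
with $0/0=0$. Always $\vartheta\le1$. Under the additional hypothesis, $\E\vartheta\le\E\theta_w^2/\epsilon\le\tau$. Set $\tau=1$ when that hypothesis is not assumed.

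\medskip\noindent\emph{5. Moments and summation.}
Let $g$ be the smallest gap among $0$, $1$ and the values in $(0,1)$, other than $Z$, that enter $O$. The density bound gives $\Prob(g<x)\le Ck^Cx$, so $\E g^{-1/2}\le Ck^C$. These values divide $(0,1)^T$ into at most $Ck^C$ order regions. Each is a product of simplices and has volume at least $g^{\kappa+1}/(\kappa+1)!$. Given these values, $Z$ falls in a region with probability at most $C$ times its volume. With $\delta=1/(2\kappa+2)$, it follows that
\[
 \E\bigl[\one_{\Omega'}\upsilon^{-1-\delta}\bigr]\le Ck^C\,\E g^{-1/2}\le Ck^C .
\]
Put $p=6\kappa+9$, so that $1/(1+\delta)+3/p=1$. The variable $M$ is $\mathrm{Bin}(n_0,c_0)$ with $n_0\ge cn-Ck^A$. Hence $\|(M+1)^{-1}\|_p\le C/(n_0+1)\le Ck^A/n$. Apply H\"older's inequality in \eqref{eq:step} to the four factors $\one_{\Omega'}/\upsilon$, $(M+1)^{-1}$, $\one_{\Omega_k}$ and $\vartheta$. By \eqref{eq:omega},
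\[
 h^2(\alpha_{i-1},\alpha_i)\le Ck^Ce^{-ck}\,\tau^{1/p}/n .
\]
There are at most $Ck^C$ steps. By the triangle inequality, a bound of the same form holds for the two laws in \eqref{eq:pair} restricted to $\Omega_k$. Summing over $k\ge k_r$, over $r\ge1$ and over the $n$ vertices $w$ gives $C\tau^{1/p}$.
\end{proof}

\subsection{Total variation: proof of Theorem~\ref{thm:tv}}\label{app:tv}

Distinct coordinates of $\xi$ are values at distinct vertices, and these have a joint density. By \eqref{eq:rho}, $P$ is therefore absolutely continuous with respect to $Q$. Put $\psi=\sqrt L$ and $D_z\psi(\zeta)=\psi(\zeta+\delta_z)-\psi(\zeta)$. We use the Mecke formula and the Poincar\'e inequality \citep[Theorems~4.1 and~18.7]{LP}: for $f\ge0$ and $F\in L^2(Q)$,
\[
 \E_Q\sum_{z\in\xi}f(z,\xi-\delta_z)=\int\E_Qf(z,\xi)\,\mu(dz),\qquad
 \Var_QF\le\int\E_Q(D_zF)^2\,\mu(dz).
\]
By the first, $\Gamma$ has density $L(\zeta+\delta_z)$ with respect to $\mu\otimes Q$. Proposition~\ref{prop:palm} thus gives
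\begin{equation}\label{eq:energy}
 \int\E_Q(D_z\psi)^2\,\mu(dz)=h^2(\Gamma,\mu\otimes P)\le C .
\end{equation}
For any $\sigma$-field $\mathcal H$, put $\phi=\E_Q[\psi\mid\mathcal H]$. Since $\|\phi\|_2\le\|\psi\|_2=1$,
\begin{equation}\label{eq:l1}
 \E_Q\bigl|L-\E_Q[L\mid\mathcal H]\bigr|\le2\,\E_Q|\psi^2-\phi^2|\le4\|\psi-\phi\|_2 .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\mathcal H$ be generated by the points outside $W$. Then $P^W$ has density $\E_Q[L\mid\mathcal H]$. We may assume $|W|>0$. Take $\epsilon=|W|^{1/2}$, which is less than one, and put $\theta_w=\epsilon+(1-\epsilon)\one_W(z_w)$ on $\{T_w\ne\emptyset\}$. Each $z_w$ has density at most $C$, so $\E\theta_w^2\le C|W|$. This weight depends only on $z_w$ and equals one on $W$. The Poincar\'e inequality for the process in $W$ and Proposition~\ref{prop:palm}, with $\tau=C|W|^{1/2}$, give
\[
 \|\psi-\phi\|_2^2\le\int_W\E_Q(D_z\psi)^2\,\mu(dz)\le h^2(\Gamma_\theta,\mu_\theta\otimes P)\le C|W|^c .
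\]
Now apply \eqref{eq:l1}.
\end{proof}

\begin{proof}[Proof of (b)]
By enlarging $C$, we may assume that $\eta$ is small. Call $w$ \emph{free} if $T_w\ne\emptyset$ and no vertex of $B(w,R_w)\setminus T_w$ has its value in a bin occupied by a value on $T_w$. Let $\underline p_v(x)$ be the infimum of $p_v$ over the bin of $x$. With $\epsilon=\sqrt\eta$, define the local weights
\[
 \sigma_w=(1-\epsilon)\one\{w\text{ is free}\}\prod_{v\in T_w}\frac{\underline p_v(X_v)}{p_v(X_v)},\qquad
 \theta_w=\one\{T_w\ne\emptyset\}-\sigma_w .
\]

Fix $\omega$, $w$, $r$, an ordered tuple $T$, and the values off $T$. Suppose that $w$ is free in $X^{T,z}$, with $R_w=r$ and $T_w=T$. Moving $z$ within its cell preserves the order type on $B(w,r)$, and hence these three properties. By Lemma~\ref{lem:move}, it also preserves $\xi-\delta_z$. The product $\sigma_w\prod_{v\in T}p_v(z_v)$ is constant on the cell. Therefore
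\[
 \Gamma_\sigma(dz,d\zeta)=\mu_\sigma(dz)P_z(d\zeta)
\]
for probability measures $P_z$ that depend only on the cell of $z$. Write $\mu_\sigma\otimes P_\bullet$ for this measure.

On $\{T_w\ne\emptyset\}$, the bounds on $p_v$ give $\epsilon\le\theta_w\le\epsilon+C\eta+\one\{w\text{ is not free}\}$. In $X^{T,z}$, the conditional probability given $\omega$ that $R_w=r$, $T_w=T$ and $w$ is not free is at most
\[
 C\min\{e^{-cr},r^A\eta\}\le Ce^{-cr/4}r^A\eta^{3/4}.
\]
Summing as in \eqref{eq:density} gives $\E\theta_w^2\le C\eta^{3/4}$ and $\rho_\theta\le C\sqrt\eta\,n$. By \eqref{eq:rho}, we then have $\rho_\sigma\ge\rho/2$ and $\rho_\theta\le C\sqrt\eta\,\rho_\sigma$. Since $\Gamma=\Gamma_\sigma+\Gamma_\theta$,
\begin{align*}
 h^2(\Gamma,\mu\otimes P_\bullet)
 &\le h^2(\Gamma_\theta,\mu_\theta\otimes P_\bullet)
 \le2h^2(\Gamma_\theta,\mu_\theta\otimes P)+2\int h^2(P_z,P)\,\mu_\theta(dz)\\
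 &\le2h^2(\Gamma_\theta,\mu_\theta\otimes P)+C\sqrt\eta\,h^2(\Gamma_\sigma,\mu_\sigma\otimes P)\le C\eta^c .
\end{align*}
The last step uses both parts of Proposition~\ref{prop:palm}, with $\tau=C\eta^{1/4}$ for $\theta$.

As $\Gamma_\sigma\le\Gamma$, each $P_z$ has a density with respect to $Q$. Let $m_z$ be its square root. Let $\mathcal H$ be generated by the histogram $N$. Under $Q$ and given $N$, the points are independent draws from $\mu$ conditioned on their cells, so $P^\eta$ has density $\E_Q[L\mid N]$. The quantity $m_z(\xi-\delta_z)$ does not depend on the position of $z$ within its cell. The Efron--Stein inequality, applied given $N$, and the Mecke formula therefore yield
\begin{equation}\label{eq:hist}
 \bigl\|\psi-\E_Q[\psi\mid N]\bigr\|_2^2
 \le\E_Q\sum_{z\in\xi}\bigl(\psi(\xi)-m_z(\xi-\delta_z)\bigr)^2
 =h^2(\Gamma,\mu\otimes P_\bullet)\le C\eta^c .
\end{equation}
Again \eqref{eq:l1} completes the proof.
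\end{proof}

\subsection{The likelihood ratio: proofs of Theorem~\ref{thm:lr} and Corollary~\ref{cor:dich}}\label{app:lr}

\begin{lemma}[A smooth approximation]\label{lem:smooth}
For each $\eta$ there is a constant $K_\eta$, depending only on $\eta$ and $A$, with the following property. If $n\ge K_\eta$, there is a $K_\eta$-Lipschitz function $g_n$ with values in $[0,K_\eta]$ such that $\E_Q|L-g_n(Y)|\le C\eta^\gamma$.
\end{lemma}

\begin{proof}
Put $\phi(N)=\E_Q[\psi\mid N]$. The difference $\phi(N+e_i)-\phi(N)$ is the average of $\E_Q[D_z\psi\mid N]$ over cell $i$ with respect to $\mu$. Expand $\phi=\sum_jc_j\pi_j$ in products of orthonormal Charlier polynomials, indexed by multi-indices $j$. These satisfy $\sqrt{\mu_i}\{\pi_j(N+e_i)-\pi_j(N)\}=\sqrt{j_i}\,\pi_{j-e_i}(N)$. By Jensen's inequality and \eqref{eq:energy},
\[
 \sum_j|j|c_j^2=\sum_i\mu_i\,\E_Q\{\phi(N+e_i)-\phi(N)\}^2\le C .
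\]
Let $\widetilde\phi$ be the part with $|j|\le1/\eta$. Then $\|\phi-\widetilde\phi\|_2^2\le C\eta$, and \eqref{eq:hist} gives $\E_Q|L-\widetilde\phi^2|\le C\eta^\gamma$.

For large $n$, every $\mu_i$ is at least one by \eqref{eq:rho}. In the standardized variable $y$, the one-dimensional polynomials for mean $\lambda$ satisfy
\[
 \sqrt{j+1}\,\pi_{j+1}=(y-j/\sqrt\lambda)\,\pi_j-\sqrt j\,\pi_{j-1}.
\]
Hence $\widetilde\phi^2$ is a polynomial in $Y$ whose degree, coefficients and number of variables are bounded in terms of $\eta$ and $A$. Each moment of $Y$ under $Q$ is bounded uniformly in $n$. Multiplying by a Lipschitz cutoff of sufficiently large radius therefore costs at most $\eta$ in $L^1(Q)$ and gives $g_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Make every nonpadding vertex high, except possibly in the ball of one site. This shows that $N$ takes the value $0$ and each value $e_i$ with positive probability. Hence $\Sigma$ is invertible.

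\medskip\noindent\emph{1. A central limit theorem for the histogram.}
Fix $\eta$, and let $f$ be constant on cells with $|f|\le1$. Write each $X_v$ as a function of the latent variables in $B(v,A)$ and an independent uniform variable at $v$. The term $f(z_w)\one\{T_w\ne\emptyset,R_w=r\}$ then depends only on independent variables attached to $B(w,r+A)$, and its second moment is at most $Ce^{-cr}$. Its sum over $w$ has variance at most $Cnr^Ae^{-cr}$.

Consequently $\Sigma$ is bounded in $n$, and the terms with $R_w>r_0$ have total standard deviation at most $Ce^{-cr_0}\sqrt n$. The remaining terms are bounded and have a dependency graph of bounded degree. Such a sum, centered and divided by $\sqrt n$, has a possibly degenerate normal limit whenever its variance converges \citep{BR}. Let $r_0\to\infty$. Every subsequence thus has a further subsequence along which $\kappa$ is constant, $\Sigma\to\Sigma_\infty$, and $Y$ converges in law under $P$ to $\Norm(0,\Sigma_\infty)$. Under $Q$, the limit is $\Norm(0,I)$.

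\medskip\noindent\emph{2. Identification of the ratio.}
Write $\varepsilon=C\eta^\gamma$ for the bound in Lemma~\ref{lem:smooth}. We may assume $\varepsilon\le1/8$. Passing to a further subsequence, $g_n\to g$ locally uniformly. For continuous $F$ with $|F|\le1$, we have $|\E_PF(Y)-\E_Q[g_n(Y)F(Y)]|\le\varepsilon$. In the limit, the signed measure $\Norm(0,\Sigma_\infty)-g\,\Norm(0,I)$ has total variation norm at most $\varepsilon<1$. So $\Sigma_\infty$ is invertible and
\begin{equation}\label{eq:gauss}
 \int|\ell_{\Sigma_\infty}-g|\,d\Norm(0,I)\le\varepsilon .
\end{equation}
Since $\ell_\Sigma\to\ell_{\Sigma_\infty}$ locally uniformly, $\limsup\E_Q\min\{1,|L-\ell_\Sigma(Y)|\}\le2\varepsilon$. This proves the displayed bound.

\medskip\noindent\emph{3. Contiguity.}
Lemma~\ref{lem:smooth} gives $P(H_n)\le K_\eta Q(H_n)+C\eta^\gamma$ for large $n$ and each $\eta$. Thus $Q(H_n)\to0$ implies $P(H_n)\to0$.

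The same lemma gives a constant $K$, depending only on $A$, such that $\E_Q\min(L,K)\ge3/4$ for large $n$. Take any $\eta$ and subsequence as in Step~2. By \eqref{eq:gauss}, $\int\min(\ell_{\Sigma_\infty},K)\,d\Norm(0,I)\ge1/2$. If $s_i$ are the eigenvalues of $\Sigma_\infty$, then
\[
 \prod_i\Bigl(\frac{2\sqrt{s_i}}{1+s_i}\Bigr)^{1/2}=\int\sqrt{\ell_{\Sigma_\infty}}\,d\Norm(0,I)\ge\frac1{2\sqrt K}.
\]
Each factor is at most one, so $c\le s_i\le C$. On this range, minus the logarithm of a factor is comparable to $(s_i-1)^2$. Hence $\sum_i(s_i-1)^2\le C$, uniformly in $\eta$, and
\[
 -\int\log\ell_{\Sigma_\infty}\,d\Norm(0,I)=\tfrac12\sum_i\bigl(s_i^{-1}-1+\log s_i\bigr)\le C .
\]
The positive part of $\log\ell_{\Sigma_\infty}$ has integral at most one. Markov's inequality and Step~2 now give, for $0<t<1/4$,
\[
 \limsup_{n\to\infty}Q(L<t)\le\frac C{\log(1/(2t))}+\frac{2\varepsilon}t .
\]
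Let $\eta\to0$ to remove the last term. Since $Q(H_n)\le Q(L<t)+P(H_n)/t$, letting $t\to0$ proves the converse implication.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
We have $\TV(P,P')\to1$ exactly when there are events with $P(H_n)\to0$ and $P'(H_n)\to1$. By Theorem~\ref{thm:lr}, this is equivalent to $\TV(Q,Q')\to1$, and hence to the Hellinger affinity of $Q$ and $Q'$ tending to zero. That affinity is $\exp\{-h^2(\mu,\mu')/2\}$. If $\mu=\mu'$, both laws are mutually contiguous with $Q=Q'$.
\end{proof}

\subsection{Error control: proof of Theorem~\ref{thm:scan}}\label{app:scan}

\begin{proof}
Write $\bar P$ and $\bar Q$ for $P\otimes P'$ and $Q\otimes Q'$, each extended by the random choice of retained bars. Then $d\bar P/d\bar Q=LL'$. For (a), let $\mathcal F$ be trivial and put $H=H_n$. For (b), let $\mathcal F$ be generated by the unlabeled pooled diagram, and let $H$ be the event that a null window is rejected. The windows and $\widehat c$ are $\mathcal F$-measurable. In both cases, given $\mathcal F$, the event $H$ is a finite union of events $H_j$, each determined by the data with deaths in an interval of length $a_n$. We show that
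\begin{equation}\label{eq:transfer}
 \bar P(H)-\E_{\bar P}\bigl[\bar Q(H\mid\mathcal F)\bigr]\to0 .
\end{equation}

\medskip\noindent\emph{1. Reduction to the histograms.}
Fix $\varepsilon>0$. By Lemma~\ref{lem:smooth}, there are a mesh and a constant $K$ such that, for large $n$, $\E_{\bar Q}|LL'-g(\bar Y)|\le\varepsilon$. Here $\bar Y=(Y,Y')$, and $g$ is $K$-Lipschitz with values in $[0,K]$. The left side of \eqref{eq:transfer} is then within $\varepsilon$ of $\E_{\bar Q}\Cov_{\bar Q}(\one_H,g(\bar Y)\mid\mathcal F)$. It suffices to show that this bounded conditional covariance tends to zero in $\bar Q$-probability. In Steps~2 and~3 we work under $\bar Q$ given $\mathcal F$, and constants may depend on the mesh.

\medskip\noindent\emph{2. Independent strips.}
Fix $0<s<1$. A grid of spacing $s$ on the death axis divides the data into at most $3/s$ strips. The strips are conditionally independent. For (a), this is the independence property of a Poisson process. For (b), the marking theorem \citep[Theorem~5.6]{LP} shows that the pooled bars carry conditionally independent marks, each consisting of a group label and a parent event. The events with no retained bar form independent Poisson processes.

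Let $\bar Y_b$ be the conditionally centered contribution of strip $b$ to $\bar Y$. By \eqref{eq:rho}, each event contributes a vector of norm at most $C/\sqrt n$. With probability tending to one, every strip of height $s$ contains at most $Csn$ pooled bars. On that event, and always in case (a), the fourth moment formula for independent sums gives $\|\bar Y_b\|_4\le C\sqrt s$ for large $n$.

Shift the grid uniformly at random. When $H$ occurs, the interval of the first $H_j$ that occurs is cut with probability at most $a_n/s$. So there is a shift for which the union $H'$ of the uncut events satisfies $\bar Q(H\setminus H'\mid\mathcal F)\le a_n/s$. The complement of $H'$ is an intersection $F=\bigcap_bF_b$, where $F_b$ depends only on strip $b$.

\medskip\noindent\emph{3. Conditioning changes few strips.}
Fix $0<t<1$. If $F$ has conditional probability at most $t$, then $|\Cov(\one_F,g(\bar Y))|\le Kt$. Otherwise let $p_b$ be the conditional probability that $F_b$ fails. Then $\prod_b(1-p_b)>t$, so $\sum_bp_b\le\log(1/t)$ and $1-p_b>t$.

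Replace each strip in which $F_b$ fails by an independent copy conditioned on $F_b$. The resulting vector $\bar Y^*$ has the law of $\bar Y$ given $F$. By H\"older's inequality,
\[
 \E|\bar Y^*-\bar Y|\le\sum_b\|\bar Y_b\|_4\bigl(p_b^{3/4}+p_b/t\bigr)
 \le C\sqrt s\,\Bigl\{(3/s)^{1/4}\log^{3/4}(1/t)+\frac{\log(1/t)}t\Bigr\}\le C_ts^{1/4}.
\]
The covariance of $\one_F$ and $g(\bar Y)$ is the probability of $F$ times $\E g(\bar Y^*)-\E g(\bar Y)$. In all cases, therefore,
\[
 \bigl|\Cov(\one_H,g(\bar Y)\mid\mathcal F)\bigr|\le K\bigl(a_n/s+t+C_ts^{1/4}\bigr)
\]
with probability tending to one. Let $n\to\infty$, then $s\to0$, and then $t\to0$. This proves \eqref{eq:transfer}, which is (a) when $\mathcal F$ is trivial.

\medskip\noindent\emph{4. Relabeling.}
Under $\bar Q$ and given the pooled diagram, the labels are independent. A bar belongs to the first group with probability $d\nu/d(\nu+\nu')$. The union of all null windows is a countable union of null windows, so this probability equals $n/(n+n')$ almost everywhere on it. The maximum of $S_j$ over null windows thus has the same conditional law as the corresponding maximum of $S_j^*$. It follows that $\bar Q(H\mid\mathcal F)\le\widehat\alpha\le\alpha$, and the first inequality is an equality when every window is null. Substituting in \eqref{eq:transfer} proves (b).
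\end{proof}

\end{document}
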